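# Robust Adaptive Control of Partially Observed Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust adaptive control, a learner must regulate an unknown, possibly unstable system along a single trajectory, although the system is only approximately linear. We study this problem when the state is hidden, a case left open by Chen, Ghai, Hazan and Megretski. The system has $m$ inputs and any number of outputs. We assume only that some unknown linear controller gives a well-behaved closed loop of order $d$. We give a polynomial-time controller that tolerates relative model error $\Omega(1/\sqrt m)$ and has $\ell_2$-gain $\exp(\tilde O(md))$, where the constants depend polynomially on the gain of the unknown loop. The tolerance is independent of the order, the number of outputs and the settling time. We also determine the price of greater tolerance. At relative error $h\gtrsim 1/\sqrt m$, the logarithm of the best gain of a deterministic controller is $\tilde\Theta(md)\,e^{\Theta(mh^2)}$, and the lower bound holds with a single output. The algorithm learns the closed-loop map directly, using only convex constraints.

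## 1 Introduction

Learning theory now offers many finite-time guarantees for controlling unknown linear systems. Most require a stabilizing controller to be supplied in advance, and most take the linear model to be exact up to bounded noise. A physical system may meet neither requirement. Its deviation from linearity grows with its signals, so larger probing inputs do not give more accurate measurements.

Chen, Ghai, Hazan and Megretski [CGHM22] asked how much relative model error an efficient learner can tolerate while keeping its gain singly exponential in the dimension. They obtained tolerance $\Omega(1/\sqrt d)$ for a $d$-dimensional state that is fully observed and fully actuated. They listed partial observability, degenerate control matrices and misspecified inputs as open directions.

Partial observation brings two difficulties. First, a model that predicts the data well may be impossible to stabilize, and the stabilizable models do not form a convex set. Second, the usual substitute for the state is a window of past inputs and outputs as long as the settling time. A guarantee exponential in the dimension of that window is very weak for slow systems. We therefore consider three questions:

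> - Can an efficient controller that sees only outputs achieve singly exponential gain under model error?
> - Which dimensions of the system limit the error it can tolerate?
> - What is the smallest possible gain at a given error level?

We answer all three, up to logarithmic factors and the dependence on the gain achievable for the known system. Our model allows underactuation, degenerate control matrices, and errors in both inputs and outputs.

### 1.1 Problem Settings

At time $t=0,1,\dots$ the controller sees $y_t\in\mathbb R^p$ and chooses $u_t\in\mathbb R^m$. Write $z_t=(y_t,u_t)$ and $\|z\|_T^2=\sum_{t\le T}|z_t|^2$. We identify a sequence with the formal power series $\sum_t z_t\zeta^t$, so causal linear time-invariant systems act by multiplication.

The unknown plant is a real $p\times m$ matrix power series $P$ with $P(0)=0$. A trajectory is *ideal* if $y=Pu$. The observed trajectory is ideal up to a disturbance $w=(w^y,w^u)$:
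$$y-w^y=P(u-w^u),\qquad \|w\|_t\le h\|z\|_t+\varphi\quad\text{for all }t.\tag{1.1}$$
Here $h$ is the level of misspecification, and the unknown number $\varphi$ bounds the external disturbance. The sequence $w$ is otherwise arbitrary, so it can represent nonlinear, time-varying or unmodeled dynamics. This is the standard input-output setting of robust control [GS97].

A controller has *gain $\Gamma$ at level $h$* if $\sup_t\|z\|_t\le\Gamma\varphi$ for every admissible plant and every closed-loop trajectory satisfying (1.1).

A causal linear controller $u=Ky$ has the *closed-loop matrix*
$$E=\begin{pmatrix}P\\ I\end{pmatrix}(I-KP)^{-1}\begin{pmatrix}-K& I\end{pmatrix}.$$
This matrix is a projection onto the ideal trajectories: $Ez$ is always ideal, and $Ez=z$ for ideal $z$. Under $K$ we have $z=(I-E)w$.

### 1.2 Main Results

A plant is admissible if it satisfies the following condition. The learner knows $m,p,d,\gamma,\tau,h$, but neither $P$ nor $K$.

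**Assumption 1 (Stabilizability).** For some $K$, the matrix $E$ has order (McMillan degree) at most $d$, is analytic on $|\zeta|\le e^{1/\tau}$, and satisfies $\|E(\zeta)\|\le\gamma$ there. Here $\gamma,\tau\ge1$.

Thus $\gamma$ is a gain and $\tau$ a settling time that could be achieved if the plant were known. Every stabilizable and detectable system with $d/2$ states satisfies the assumption for some $\gamma$ and $\tau$.

> **Theorem 1 (Upper bound).** There is an absolute constant $c>0$ with the following property. For $h\le c/(\gamma^5\sqrt m)$, a deterministic controller taking time $\mathrm{poly}(m,p,\gamma,\tau)$ per step has gain
> $$\exp\big(O(\gamma^9\,md\,\log^2(2\gamma\tau m))\big).$$
> For every $h\le c/\gamma^5$, the same gain bound is attainable with its exponent multiplied by $e^{O(\gamma^{10}mh^2)}$.

We count real arithmetic operations, and treat singular value decompositions and semidefinite programs as polynomial-time primitives. The next theorem shows that both the product $md$ and the exponential in $mh^2$ are necessary.

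> **Theorem 2 (Lower bound).** There are absolute constants $c,C,\gamma_0>0$ with the following property. Let $p=1$, $d\ge4$, $\gamma\ge\gamma_0$, $C/\sqrt m\le h\le1$ and $\tau\ge\tau_0:=Cd^6m^4e^{mh^2}$. Then every deterministic controller has gain at least
> $$\exp\big(c\,md\,e^{cmh^2}\big)$$
> at level $h$. For $d=4$, it suffices that $\tau\ge C$.

**Optimal gain.** Fix $\gamma\ge\gamma_0$ and take $\tau=\tau_0$. For $C/\sqrt m\le h\le c/\gamma^5$, the two theorems show that the optimal gain $\Gamma^*$ satisfies
$$\ln\Gamma^*=\tilde\Theta(md)\,e^{\Theta(mh^2)}.$$

**Robustness.** For fixed $\gamma$, the number of inputs determines the tolerance available at singly exponential gain. Level $\Omega(1/\sqrt m)$ is achievable for all $d$, $p$ and $\tau$. Level $\omega(\sqrt{\log m/m})$ forces $\ln\Gamma$ to be superpolynomial in $m$, even when $d$, $p$ and $\tau$ are constants. Appendix B gives the upper bound in state-space form, where the model error may scale with the hidden state.

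**Proof techniques.** We learn $E$ itself. Data impose convex constraints on $E$, so the only nonconvex requirement is $E^2=E$. Our hypothesis is always a projection at $\zeta=0$. On any disc where it remains nearly a projection, it defines a controller for exponentially discounted signals. We use that controller to measure the plant at the first point where the hypothesis stops being nearly a projection. Whether the measurement succeeds or fails, it gives a convex constraint that refutes the hypothesis. A perceptron argument in the Frobenius norm of the Hankel matrix then bounds the number of refutations by $\tilde O(d)$.

### 1.3 Related work

Mårtensson [Mår85] showed that a bound on the order of a stabilizing controller suffices for adaptive stabilization, by searching through controllers. Cusumano and Poolla [CP88] obtained finite gain and dimension-free robustness by enumeration, with a doubly exponential gain bound (see [CGHM22]). French [Fre08] and Buchstaller and French [BF16] studied adaptive control in the input-output framework used here. Minimax adaptive control gives explicit gains for finite model sets [Ran21, KR25]. Rantzer [Ran24] treats unmodeled dynamics under state feedback and excitation conditions.

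In learning theory, Simchowitz, Singh and Hazan [SSH20] handle partial observation for stable or already stabilized systems. Chen and Hazan [CH21] need no stabilizing controller, but assume an observed state and bounded noise. The closest result to ours is [CGHM22]. Its tolerance does not depend on the size of the system matrices, so our theorem does not subsume it on fully observed, fully actuated systems.

| Method | Systems | Tolerance | Gain | Efficient |
|---|---|---|---|---|
| [CP88] | general | dimension-free | doubly exponential | no |
| [CGHM22] | state observed, fully actuated | $\Omega(1/\sqrt d)$ | $\exp(\tilde O(d))$ | yes |
| Theorem 1 | outputs only, any actuation | $\Omega(1/\sqrt m)$ | $\exp(\tilde O(md))$ | yes |

*Table 1: Dependence on dimension, with the other system parameters fixed.*

Several ingredients have precedents. Closed-loop maps give convex parametrizations of controllers for a known plant [FZPK19], and bounded analytic projections are central to the corona problem [TW09]. Discarding hypotheses when they fail is the principle of unfalsified control [ST97] and of consistent model chasing [HLDY21]. Pait and Morse [PM94] probe when an estimated model loses stabilizability. Perdomo, Umenberger and Simchowitz [PUS21] use discounting to reach a stabilizing controller.

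**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|X\|_\infty=\sup_{|\zeta|\le1}\|X(\zeta)\|$. For $0<\rho\le1$, let $\|z\|_{\rho,T}^2=\sum_{t\le T}\rho^{2t}|z_t|^2$. Causality and Parseval's identity give
$$\|Xz\|_{\rho,T}\le\sup_{|\zeta|\le\rho}\|X(\zeta)\|\cdot\|z\|_{\rho,T},$$
which we use without further comment. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 2 Algorithms

Round $\gamma$ up to an integer and put $h_*=1/(3\cdot10^6\gamma^5)$. A controller for one level works at all smaller levels, so we assume $h_*/\sqrt m\le h\le h_*$. Set $\bar d=\min(d,m\tau)$ and
$$\epsilon=\frac h{100\gamma},\qquad \eta=\frac1{100\gamma},\qquad \alpha=\frac1{2000\gamma^2},\qquad \mu=\frac1{8000\gamma^3},$$
$$D=\lceil\tau\ln(\gamma\tau/\epsilon)\rceil,\qquad J=\lfloor 2\bar d\gamma^2(2+\ln D)/\alpha^2\rfloor+1.$$

### 2.1 Hypotheses and Experiments

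Let $\mathcal F$ be the convex set of real $(p+m)\times(p+m)$ matrix polynomials $F$ of degree at most $D$ with
$$\|F\|_\infty\le2\gamma,\qquad F(0)=\begin{pmatrix}0&0\\ *&I_m\end{pmatrix}.$$
The initial hypothesis is $F^{0}=\mathrm{diag}(0,I_m)$. We measure updates in the Dirichlet norm
$$\|X\|_{\mathcal D}^2=\sum_{t\ge0}\max(1,t)\,\|X_t\|_{\mathrm F}^2.$$
For $F\in\mathcal F$, define its *defect* $N$ and its *rounding* $Q$ by
$$N=F^2-F,\qquad Q=\tfrac12\big(I+(2F-I)(I+4N)^{-1/2}\big).$$
Since $N(0)=0$, the binomial series defines $Q$ as a power series with $Q(0)=F(0)$.

An experiment uses $Q$ as a feedback law. Its inputs are a discount $\rho$, a real reference signal $v$ with $\sum_t\rho^{2t}|v_t|^2\le1$, and a horizon $L$.

> **Algorithm 1: Experiment$(\rho,v,L)$**
>
> 1. Let $S$ be the norm of the entire trajectory so far. Restart the clock at $0$. Let $z$ denote the trajectory from now on, measured in units of $6\gamma S/h$.
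> 2. For $t=0,\dots,L$:
>    - Observe $y_t$. Play the unique $u_t$ that makes the last $m$ coordinates of $(Q(z-v))_t$ zero.
>    - If $\|z\|_{\rho,t}>16\gamma$, stop and report *failure* at time $T=t$.
> 3. Return $z$.

Only the clock is restarted. The plant is never reset.

### 2.2 Learning the Closed Loop

We fix two finite sets in advance.

- **The grid.** Let $\mathcal Z$ consist of the points with modulus in $\{j\mu/D:0\le j<D/\mu\}$ and argument in $[0,2\pi)$ a multiple of $\mu/D$.
- **The probing directions.** Split the $m$ coordinates into $\kappa=\lfloor(h_*/h)^2\rfloor$ nonempty blocks of size at most $\lceil m/\kappa\rceil$. Let $\mathcal A\subset\mathbb C^m$ be the union of $\frac12$-nets of the unit spheres of the blocks.

The usual volume bound and net argument give, for every matrix $Z$ with $m$ columns,
$$|\mathcal A|\le\kappa\,25^{\lceil m/\kappa\rceil},\qquad \|Z\|\le2\sqrt\kappa\,\max_{a\in\mathcal A}|Za|.\tag{2.1}$$

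> **Algorithm 2: Closed-loop learning**
>
> Play $u=0$ up to and including the first step with $y\ne0$. Then repeat the following *round*. Set $F=F^0$ before rounds $1,J+1,2J+1,\dots$
>
> 1. **Control.** If $\|N(\zeta)\|<\eta/2$ on all of $\mathcal Z$, put $\rho=1$ and run Experiment$(1,0,\infty)$.
> 2. **Probe.** Otherwise let $\zeta_*\in\mathcal Z$ have least modulus subject to $\|N(\zeta_*)\|\ge\eta/2$. Put
> $$\Delta=\mu\max(1-|\zeta_*|,1/D),\quad \rho=|\zeta_*|+\Delta,\quad r=|\zeta_*|/\rho,\quad L=\lceil(\rho/\Delta)\ln(1/\epsilon)\rceil.$$
> Let the columns of $V$ be an orthonormal basis of the range of $Q(\zeta_*)$. For each $a\in\mathcal A$, let
> $$v_t=\sqrt{1-r^2}\,(\bar\zeta_*/\rho^2)^t\,Va.$$
> Run Experiment$(\rho,\mathrm{Re}\,v,L)$ and Experiment$(\rho,\mathrm{Im}\,v,L)$, obtaining $z'$ and $z''$. Record $g_a=\ell(z'+iz'')$, where $\ell(x)=\sqrt{1-r^2}\sum_{t\le L}x_t\zeta_*^t$.
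> 3. **Constrain.** Let $\mathcal C$ be the set of $X\in\mathcal F$ satisfying the applicable condition.
>    - **(a)** If an experiment fails, skip the remaining ones and require $\|(I-X)z\|_{\rho,T}\le\frac14\|z\|_{\rho,T}$.
>    - **(b)** Otherwise, look for a matrix $R$ with $\|R-V\|\le\frac12$ and $|Ra-g_a|\le100\gamma^2h$ for all $a\in\mathcal A$. If one exists, let $\hat\Pi$ be the orthogonal projector onto its range. Require $\|(I-\hat\Pi)X(\zeta_*)\|\le\alpha$ and $\|(X(\zeta_*)-I)\hat\Pi\|\le\alpha$.
>    - **(c)** If no such $R$ exists, require $|(I-X(\zeta_*))g_a|\le60\gamma^2h$ for all $a\in\mathcal A$.
> 4. **Update.** If $\mathcal C\neq\emptyset$, replace $F$ by the point of $\mathcal C$ nearest to it in $\|\cdot\|_{\mathcal D}$.

## 3 Theoretical Guarantees

The detailed form of the upper bound is as follows. It also covers $d=\infty$.

**Theorem 3.** Under Assumption 1, Algorithm 2 has gain $\Gamma$ at level $h$, where
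$$\ln\Gamma=O\big(\gamma^9\,|\mathcal A|\,\min(d,m\tau)\,\log^2(2\gamma\tau m)\big).$$
With the implementation in Appendix A, each step takes time $\mathrm{poly}(m,p,\gamma,\tau,|\mathcal A|)$.

For $h=h_*/\sqrt m$ we have $|\mathcal A|\le25m$. In general, $|\mathcal A|\le25m\cdot625^{m(h/h_*)^2}$. Hence Theorem 3 implies Theorem 1.

### 3.1 Proof of the Gain Bound

**Proof idea and plan.** Call an experiment or round *clean* if the trajectory before it has norm at least $\varphi$. Lemma 1 lets us treat each experiment as starting from rest. Lemmas 2 and 3 show that experiments are well defined and bound their cost. Lemmas 4 and 5 show that every completed clean round separates $F$ from the truth. Lemma 6 limits the number of such rounds.

We first normalize $E$. Its block Hankel matrix $(E_{i+j+1})_{i,j\ge0}$ has rank at most $d$, and the first $p$ rows of $E_0$ vanish. So the $y$-parts of the columns of all the $E_t$ span a space $\mathcal Y$ of dimension at most $d$. Let $\Sigma$ be the orthogonal projector onto $\mathcal Y\oplus\mathbb R^m$. Since $\Sigma E=E$, the matrix $E\Sigma$ is again a projection onto the ideal trajectories, with the same bounds on norm and order. Replacing $E$ by $E\Sigma$, we may assume that
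$$E(0)=\begin{pmatrix}0&0\\-K_0&I\end{pmatrix},\qquad \operatorname{rank}K_0\le d.$$

Let $\bar E$ be the truncation of $E$ at degree $D$. Cauchy's estimate gives $\|E_t\|\le\gamma e^{-t/\tau}$. Therefore $\|E-\bar E\|_\infty\le\gamma\tau e^{-D/\tau}\le\epsilon$, and $\bar E\in\mathcal F$.

**Lemma 1 (Restart).** Fix $t_0$, and let $S=\|z\|_{t_0-1}$ and $z'_t=z_{t_0+t}$. There is a sequence $w'$ such that $z'-w'$ is ideal and, for all $T$ and all $\rho\le1$,
$$\|w'\|_{\rho,T}\le h\|z'\|_{\rho,T}+3\gamma(S+\varphi).$$

*Proof.* Let $z^\circ=z-w$ and $x=E(z^\circ\mathbf 1_{t<t_0})$. The trajectory $x$ is ideal. It agrees with $z^\circ$ before $t_0$, by causality and $Ez^\circ=z^\circ$. Its total norm is at most $\gamma((1+h)S+\varphi)$.

Thus $z^\circ-x$ is ideal and vanishes before $t_0$, so it remains ideal when shifted back by $t_0$. Take $w'_t=w_{t_0+t}+x_{t_0+t}$. Then
$$\|w'\|_T\le h(S+\|z'\|_T)+\varphi+\gamma((1+h)S+\varphi),$$
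which proves the claim for $\rho=1$.

For general $\rho$, we have $\|\cdot\|_{\rho,T}^2=\sum_{s\le T}\pi_s\|\cdot\|_s^2$, where $\pi_s=\rho^{2s}-\rho^{2s+2}$ for $s<T$ and $\pi_T=\rho^{2T}$. These weights are nonnegative and sum to one. Minkowski's inequality finishes the proof. ∎

Within an experiment we write $w$ for this disturbance, in the experiment's units. In a clean experiment,
$$\|w\|_{\rho,T}\le h(\|z\|_{\rho,T}+1).\tag{3.1}$$

**Lemma 2 (Rounding).** In every round, $\mu\le\rho\le1$. On $|\zeta|\le\rho$, the matrix $Q$ is an analytic projection of rank $m$, with $\|Q-F\|\le\frac1{16}$ and $\|Q\|\le3\gamma$. Throughout each experiment, $Q(z-v)=0$.

*Proof.* In the probing case, $1-|\zeta_*|\ge\mu/D$ gives $\rho\le1$, and $\rho\ge|\zeta_*|+\mu(1-|\zeta_*|)\ge\mu$.

We next show that $\|N\|\le\eta$ on $|\zeta|\le\rho$. The inequalities of Bernstein and Cauchy give, on the unit disc,
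$$\|N'(\zeta)\|\le5\gamma\|F'(\zeta)\|\le10\gamma^2\min\big(D,1/(1-|\zeta|)\big).$$
Every nonzero point of the closed unit disc is within $2\mu/D$ of a grid point of strictly smaller modulus, and $20\gamma^2\mu=\eta/4$. Hence $\|N\|\le3\eta/4$ on the unit disc in the control case, and on $|\zeta|\le|\zeta_*|$ in the probing case. In the latter case, moving outward by $\Delta$ adds at most $20\gamma^2\mu=\eta/4$.

The binomial series for $Q$ therefore converges on $|\zeta|\le\rho$. Since $(2F-I)^2=I+4N$, we get $(2Q-I)^2=I$, that is, $Q^2=Q$. Also,
$$\|Q-F\|\le\tfrac12\|2F-I\|\big((1-4\eta)^{-1/2}-1\big)\le5.5\gamma\eta<\tfrac1{16}.$$
The rank of a continuous family of projections is constant, and it equals $m$ at $\zeta=0$.

Finally, $s=Q(z-v)$ satisfies $s=Qs$. If $s$ vanishes before time $t$, then $s_t=Q(0)s_t$, so its first $p$ coordinates vanish. Its last $m$ coordinates vanish by the choice of $u_t$. Induction gives $s=0$. ∎

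**Lemma 3 (Cost of an experiment).** There is a number $\Lambda$ with $\ln\Lambda=O(\gamma^3\log(2\gamma m))$ such that the following holds. During any experiment, clean or not, the sum of $\varphi$ and the norm of the entire trajectory grows by a factor of at most $\Lambda$.

*Proof.* Let $T$ be any step of the experiment, so $\|z\|_{\rho,T-1}\le16\gamma$. Write $W=\|w\|_{\rho,T}$. We have $z-w=E(z-w)$, and the first $p$ rows of $E(0)$ vanish. Hence
$$\rho^T|y_T|\le W+\gamma(16\gamma+W)\le16\gamma^2+2\gamma W.$$
Let $\tilde z$ be $z$ with $u_T$ replaced by zero. Then $-u_T$ consists of the last $m$ coordinates of $(Q(\tilde z-v))_T$, so
$$\rho^T|u_T|\le3\gamma\big(16\gamma+\rho^T|y_T|+1\big).$$
Together these give $\|z\|_{\rho,T}\le131\gamma^3+8\gamma^2W$.

Apply Lemma 1 and use $8\gamma^2h\le\frac12$. In the original units, the undiscounted norm of the experiment is $O(\rho^{-T}\gamma^4/h)(S+\varphi)$.

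In the control case $\rho=1$. In the probing case, $\rho\ln(1/\rho)\le1-\rho\le\Delta/\mu$, so
$$T\ln(1/\rho)\le L\ln(1/\rho)\le\mu^{-1}\ln(1/\epsilon)+\ln(1/\mu).$$
The claim follows from $h\ge h_*/\sqrt m$. ∎

We now analyze the probes. A subscript $*$ denotes evaluation at $\zeta_*$. Let $\Pi$ be the orthogonal projector onto the range of $E_*$, which has dimension $m$.

**Lemma 4 (Measurement).** In a clean probing round with no failure, every $a\in\mathcal A$ satisfies
$$|g_a|\le23\gamma,\qquad |(I-\Pi)g_a|\le26\gamma h,\qquad |Q_*g_a-Va|\le\gamma h.$$

*Proof.* Cauchy–Schwarz gives $|\ell(x)|\le\|x\|_{\rho,L}$. We claim that if $X$ is analytic and bounded by $M$ on $|\zeta|\le\rho$, then
$$|X_*\ell(x)-\ell(Xx)|\le M\epsilon\|x\|_{\rho,L}.\tag{3.2}$$
To see this, truncate $x$ after time $L$, which changes neither side. The difference is then $\sqrt{1-r^2}\sum_{t>L}(Xx)_t\zeta_*^t$. By Cauchy–Schwarz its norm is at most $r^{L+1}M\|x\|_{\rho,L}$. Finally, $r^L\le e^{-L\Delta/\rho}\le\epsilon$.

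Let $z=z'+iz''$, and combine the two disturbances into $w$ in the same way. Neither experiment failed, so (3.1) gives
$$\|z\|_{\rho,L}\le23\gamma,\qquad \|w\|_{\rho,L}\le25\gamma h.$$
The first bound on $g_a$ follows.

Apply (3.2) to $E$ and $z-w$. It shows that $\ell(z-w)$ is within $24\gamma^2\epsilon\le\gamma h$ of the range of $E_*$. Since $|\ell(w)|\le25\gamma h$, the second bound follows.

Apply (3.2) to $Q$ and $z-v$. By Lemma 2, $|Q_*(g_a-\ell(v))|\le72\gamma^2\epsilon$. Moreover, $\ell(v)=(1-r^{2L+2})Va$ and $Q_*V=V$. Thus $|Q_*g_a-Va|\le72\gamma^2\epsilon+\epsilon\le\gamma h$. ∎

**Lemma 5 (Separation).** In every completed clean round, $\bar E\in\mathcal C$, and $\|X-F\|_\infty\ge\alpha$ for every $X\in\mathcal C$.

*Proof.* We treat the three cases of Step 3.

*Case (a).* All signal norms here are $\|\cdot\|_{\rho,T}$, and $\|z\|>16\gamma$. Since $(I-E)z=(I-E)w$, inequality (3.1) gives
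$$\|(I-\bar E)z\|\le2\gamma h(\|z\|+1)+\epsilon\|z\|\le\tfrac14\|z\|.$$
So $\bar E\in\mathcal C$. On the other hand, $\|Qz\|=\|Qv\|\le3\gamma\le\frac3{16}\|z\|$, and hence $\|Fz\|\le\frac14\|z\|$. Every $X\in\mathcal C$ has $\|Xz\|\ge\frac34\|z\|$. Therefore $\|X-F\|_\infty\ge\frac12$.

*Case (b).* By Lemma 4, $|(I-\Pi)Ra|\le126\gamma^2h$ for all $a\in\mathcal A$. The least singular value of $R$ is at least $\frac12$. Using (2.1) and $h\sqrt\kappa\le h_*$, we get
$$\delta:=\|(I-\Pi)\hat\Pi\|\le504\gamma^2h\sqrt\kappa\le\frac1{5000\gamma^3}.$$
The two projectors have equal rank, so $\|(I-\hat\Pi)\Pi\|=\delta$ as well. Now $E_*=\Pi E_*$ and $(E_*-I)\Pi=0$, which give
$$\|(I-\hat\Pi)E_*\|\le\gamma\delta,\qquad \|(E_*-I)\hat\Pi\|\le2\gamma\delta.$$
Since $2\gamma\delta+\epsilon\le\alpha$, we have $\bar E\in\mathcal C$.

For $X\in\mathcal C$, write
$$X_*^2-X_*=(X_*-I)\hat\Pi X_*+(X_*-I)(I-\hat\Pi)X_*.$$
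This matrix has norm at most $5\gamma\alpha=\eta/4$, whereas $\|F_*^2-F_*\|\ge\eta/2$. The map $Z\mapsto Z^2-Z$ is $5\gamma$-Lipschitz on matrices of norm at most $2\gamma$. Thus $\|X_*-F_*\|\ge\eta/(20\gamma)=\alpha$.

*Case (c).* By Lemma 4,
$$|(I-\bar E_*)g_a|\le2\gamma\cdot26\gamma h+23\gamma\epsilon\le60\gamma^2h,$$
so $\bar E\in\mathcal C$.

Suppose some $X\in\mathcal C$ had $\|X-F\|_\infty\le\frac14$. Then $M=I+Q_*-X_*$ would satisfy $\|M-I\|\le\frac13$ and $|Mg_a-Va|\le61\gamma^2h$ for all $a$. The matrix $R=M^{-1}V$ would satisfy $\|R-V\|\le\frac12$ and $|Ra-g_a|\le100\gamma^2h$. No such matrix exists in case (c), a contradiction. ∎

The last lemma explains why the settling time enters only logarithmically.

**Lemma 6 (Potential).** We have $\|\bar E-F^0\|_{\mathcal D}^2\le2\bar d\gamma^2$. Every matrix polynomial $X$ of degree at most $D$ satisfies $\|X\|_\infty^2\le(2+\ln D)\|X\|_{\mathcal D}^2$.

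*Proof.* The Hankel matrix of $E$ has rank at most $d$ and operator norm at most $\|E\|_\infty\le\gamma$. Its squared Frobenius norm is $\sum_{t\ge1}t\|E_t\|_{\mathrm F}^2$, which is therefore at most $d\gamma^2$. Also $\|K_0\|_{\mathrm F}^2\le d\gamma^2$. This gives the bound $2d\gamma^2$.

Since $E(\zeta)$ has rank $m$, Parseval's identity on $|\zeta|=e^{1/\tau}$ gives $\sum_te^{2t/\tau}\|E_t\|_{\mathrm F}^2\le m\gamma^2$. As $\max(1,t)\le\tau e^{2t/\tau}$, we also obtain the bound $m\tau\gamma^2$.

For the second claim, apply Cauchy–Schwarz to $\|X\|_\infty\le\sum_{t\le D}\|X_t\|_{\mathrm F}$. ∎

*Proof of Theorem 3.* Consider a completed clean round that replaces $F$ by $F^+$. This is a Euclidean projection onto a closed convex set containing $\bar E$. By Lemmas 5 and 6,
$$\|F^+-\bar E\|_{\mathcal D}^2\le\|F-\bar E\|_{\mathcal D}^2-\|F^+-F\|_{\mathcal D}^2\le\|F-\bar E\|_{\mathcal D}^2-\frac{\alpha^2}{2+\ln D}.$$
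By Lemma 6 and the choice of $J$, the algorithm cannot complete $J$ consecutive clean rounds starting from $F^0$. Every round after a clean one is clean, and $F$ returns to $F^0$ every $J$ rounds. Hence at most $2J$ clean rounds ever begin.

At the first nonzero output, $|y_t|\le(h|y_t|+\varphi)+\gamma\varphi$, so $|y_t|\le4\gamma\varphi$. A round that is not clean starts with norm below $\varphi$. Each round contains at most $2|\mathcal A|$ experiments. Lemma 3 therefore gives
$$\sup_t\|z\|_t\le5\gamma\,\Lambda^{2|\mathcal A|(2J+1)}\varphi.$$
Since $J=O(\bar d\gamma^6\log(2\gamma\tau m))$, this is the stated gain. The running time is verified in Appendix A. ∎

## 4 A Lower Bound for General Adaptive Controllers

We now prove Theorem 2. Auxiliary symbols in this section are independent of those in Sections 2 and 3.

**Proof idea.** The plant has about $d/4$ slow unstable modes. Each can be influenced only along a hidden input direction. The adversary reveals the modes one at a time.

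1. It picks a frequency at which the past inputs have had little energy.
2. It excites a mode at that frequency and lets the mode ignore the inputs while the trajectory doubles $me^{\Omega(mh^2)}$ times.
3. It picks an input direction so weakly correlated with those inputs that ignoring them was legitimate model error.

Lemma 7 supplies the directions. Lemma 8 shows that the resulting plant is admissible.

**Lemma 7 (Hidden direction).** Let $s\ge5$. Given at most $me^{s/4}/10$ positive semidefinite $m\times m$ matrices $\Sigma_i$ of trace at most one, there is a unit vector $b$ with $b^\top\Sigma_ib\le4s/m$ for all $i$.

*Proof.* We follow the Gaussian argument for intersections of slabs [Glu89]. Let $g$ be a standard Gaussian vector. By convexity, $\mathbb E\,e^{g^\top\Sigma_ig/4}\le\sqrt2$. Hence $\Pr(g^\top\Sigma_ig>s)\le\sqrt2e^{-s/4}\le\frac12$.

The Gaussian correlation inequality [Roy14] states that the Gaussian measure of an intersection of origin-symmetric convex sets is at least the product of their measures. So all the inequalities $g^\top\Sigma_ig\le s$ hold with probability at least $e^{-2\sqrt2m/10}\ge e^{-0.29m}$.

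A Chernoff bound gives $\Pr(|g|^2\le m/4)\le(e^{3/4}/4)^{m/2}\le e^{-0.31m}$. Thus some $g$ with $|g|^2>m/4$ satisfies all the inequalities. Take $b=g/|g|$. ∎

For an integer $W\ge1$, let $\epsilon=1/(100W^2)$ and $\Omega=\{\frac\pi4+\frac{j\pi}{2W}:0\le j<W\}$. For $\omega\in\pm\Omega$, define
$$a_\omega=e^{-\epsilon+i\omega},\qquad k_\omega=\frac{1-|a_\omega|^2}{1-\bar a_\omega\zeta},\qquad \Theta_\omega=\frac{\zeta-a_\omega}{1-\bar a_\omega\zeta}.$$
We have $|\Theta_\omega|=e^\epsilon|1-k_\omega|$ everywhere, and $|\Theta_\omega|=1$ on the unit circle.

Let $|\zeta|\le e^{\epsilon/2}$. Then every $|k_\omega(\zeta)|$ is at most $6$. All but at most one $\omega\in\pm\Omega$ differ from $\arg\zeta$ by at least $\pi/(4W)$. For these, $|1-\bar a_\omega\zeta|\ge1/(2W)$, so $|k_\omega(\zeta)|\le1/(25W)$. Consequently, for any product $\Theta$ of distinct factors $\Theta_\omega$,
$$\sum_{\omega\in\pm\Omega}|k_\omega(\zeta)|\le7,\qquad |\Theta(\zeta)|\le8,\qquad |(\Theta/\Theta_\omega)(a_\omega)|\ge\tfrac12\ \text{ for each factor of }\Theta.\tag{4.1}$$

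For $\omega\in\Omega$, define a real unstable mode and a stable filter by
$$M_\omega=\frac{\epsilon\zeta}{\zeta-a_\omega}+\frac{\epsilon\zeta}{\zeta-a_{-\omega}},\qquad \psi_\omega=\Theta_\omega\Theta_{-\omega}M_\omega.$$
On the unit circle, $|\psi_\omega|=|M_\omega|\le|k_\omega|+|k_{-\omega}|$. By (4.1), for every signal $u$ and every $t$,
$$\sum_{\omega\in\Omega}\|\psi_\omega u\|_t^2\le49\|u\|_t^2.\tag{4.2}$$

**Lemma 8 (Admissibility).** Let $P=\sum_{j\le q}M_{\omega_j}b_j^\top$, with distinct $\omega_j\in\Omega$ and unit vectors $b_j\in\mathbb R^m$. Put $\Theta=\prod_j\Theta_{\omega_j}\Theta_{-\omega_j}$. Then $P$ satisfies Assumption 1 with $d=4q$, $\gamma=3\cdot10^5$ and $\tau=2/\epsilon$. Moreover, for every $z=(y,u)$ there is a sequence $w$ such that $z-w$ is ideal and
$$\|w\|_t\le500\,\|\Theta(y-Pu)\|_t\quad\text{for all }t.$$

*Proof.* The row vector $G=(\Theta,\,-\Theta P)$ is analytic on the closed unit disc, with $\|G\|_\infty\le8$. For $\omega=\pm\omega_j$, we have $(\Theta P)(a_\omega)=c_\omega b_j^\top$, where
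$$c_\omega=(\Theta/\Theta_\omega)(a_\omega)\,\frac{\epsilon a_\omega}{1-|a_\omega|^2},\qquad |c_\omega|\ge\tfrac15.$$
Define
$$X_u=-\sum_j\sum_{\omega=\pm\omega_j}\frac{k_\omega\,\Theta/\Theta_\omega}{c_\omega\,(\Theta/\Theta_\omega)(a_\omega)}\,b_j,\qquad X_y=\frac{1+\Theta PX_u}{\Theta}.$$
At each zero of $\Theta$ we have $\Theta PX_u=-1$, so $X_y$ is analytic on the disc. The column $X=(X_y,X_u)$ has real coefficients and satisfies $GX=1$. By (4.1), $\|X_u\|_\infty\le70$ and $\|X_y\|_\infty\le491$, so $\|X\|_\infty\le500$.

Since $X_y(0)\ne0$, the controller $K=X_u/X_y$ is causal. The matrix $E=I-XG$ projects onto the ideal trajectories along the graph of $K$. It is therefore the closed-loop matrix of $K$.

Both $G/\Theta$ and $X/\Theta$ are analytic outside the unit disc, including at infinity. The maximum principle and (4.1) give
$$\|E(\zeta)\|\le1+8^2\cdot8\cdot500\qquad\text{for }|\zeta|\le e^{\epsilon/2}.$$
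For the same reason, the vectors $G$ and $X$ have at most simple poles, located at the $2q$ poles of $\Theta$. Each has order at most $2q$, so $E$ has order at most $4q$.

Finally, take $w=XGz$ and note that $Gz=\Theta(y-Pu)$. ∎

*Proof of Theorem 2.* Set
$$\lambda=\frac h{43000},\qquad s=m\lambda^2,\qquad q=\lfloor d/4\rfloor,\qquad n=\lfloor me^{s/4}/10\rfloor-1.$$
For large enough $C$, we have $s\ge5$ and $n\ge me^{s/4}/20\geq 1$. Let $W=q+\lceil49(qn+1)q^2/\lambda^2\rceil$, or $W=1$ if $q=1$. Then $2/\epsilon\le\tau$.

**The interaction.** Fix a deterministic controller, and write $\sigma_t=\max(1,\|z\|_t)$. Put $T_0=0$ and $S_0=1$. Stage $j$ begins at time $T_{j-1}$, when we choose $\omega_j$. It ends at the first $T_j>T_{j-1}$ with
$$S_j:=\|z\|_{T_j-1}\ge2^nS_{j-1},$$
when we choose $b_j$. No further stage begins once $S_j\ge2^{qn}$, so there are at most $q$ stages. The controller is shown the outputs
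$$y=\sum_jM_{\omega_j}\Big(\tfrac1q\zeta^{T_{j-1}}+b_j^\top u\,\mathbf 1_{t\ge T_j}\Big).\tag{4.3}$$
This is well defined, because neither $\omega_j$ nor $b_j$ affects the output before it is chosen.

Every stage ends. If stage $j$ did not, $z$ would be square summable. Multiply (4.3) by $\prod_{i<j}\Theta_{\omega_i}\Theta_{-\omega_i}$. The left side and the first $j-1$ terms become square summable. The last term has a pole at $a_{\omega_j}$, inside the unit disc, which is a contradiction.

For the plant $P=\sum_jM_{\omega_j}b_j^\top$, equations (4.2) and (4.3) give
$$\|\Theta(y-Pu)\|_t\le7+\sum_je_j(t),\qquad e_j(t)=\big\|\psi_{\omega_j}(b_j^\top u\,\mathbf 1_{t<T_j})\big\|_t.\tag{4.4}$$
It remains to choose the frequencies and directions so that the $e_j$ are small.

**Choosing $\omega_j$.** In stage 1, take any frequency. For $j>1$ and $0\le i\le qn$, let $t_i$ be the last time before $T_{j-1}$ with $\|z\|_{t_i}\le2^i$, omitting $i$ if there is none. By (4.2),
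$$\sum_{\omega\in\Omega}\sum_i4^{-i}\|\psi_\omega u\|_{t_i}^2\le49(qn+1).$$
Choose an unused frequency whose inner sum is at most $\lambda^2/q^2$. For $t<T_{j-1}$, take the least $i\ge0$ with $\sigma_t\le2^i$. Then $t\le t_i$ and $2^i\le2\sigma_t$. For any unit vector $b_j$, we obtain
$$e_j(t)\le2\lambda\sigma_t/q\qquad(t<T_{j-1}).\tag{4.5}$$

**Choosing $b_j$.** For $1\le i\le n$, take as a checkpoint the last time $t<T_j$ with $\|z\|_t\le2^iS_{j-1}$, if there is one. Add the checkpoint $t=\infty$. At each checkpoint, $e_j(t)^2$ is a positive semidefinite quadratic form in $b_j$. By (4.2), its trace is at most $49(2^iS_{j-1})^2$, or $49S_j^2$ at infinity.

Lemma 7 gives a unit vector $b_j$ for which $e_j\le14\lambda\,2^iS_{j-1}$ at checkpoint $i$ and $e_j(\infty)\le14\lambda S_j$. For $T_{j-1}\le t\le T_j-2$, use the least $i\ge1$ with $\sigma_t\le2^iS_{j-1}$. For later times, use the checkpoint at infinity. Since $e_j$ is nondecreasing,
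$$e_j(t)\le28\lambda\min(\sigma_t,S_j)\qquad(t\ge T_{j-1}).\tag{4.6}$$

**Conclusion.** The numbers $S_j$ at least double at each stage. Hence (4.5) and (4.6) give $\sum_je_j(t)\le(2+84)\lambda\sigma_t$. By (4.4) and Lemma 8, the plant is admissible and explains the trajectory with
$$\|w\|_t\le500(7+86\lambda\sigma_t)\le h\|z\|_t+3501.$$
The norm of the trajectory reaches $2^{qn}$. The gain is therefore at least $2^{qn}/3501\ge\exp(c\,md\,e^{cmh^2})$. ∎

## 5 Discussion

An unknown partially observed system can be controlled efficiently under model error, with no initial stabilizing controller. For fixed $\gamma$, the number of actuators sets the tolerance, and the product of that number with the order sets the logarithm of the gain.

Three questions remain. The powers of $\gamma$ in Theorem 1 are unlikely to be optimal, and Theorem 2 does not address them. The lower bound covers only deterministic controllers. Finally, we do not know whether the gain can be made entirely independent of $\tau$.

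## Appendix A. Running Time

The grid $\mathcal Z$, the degree $D$ and the probing horizon $L$ have polynomial size. Since $N(0)=0$, the first $t$ coefficients of $Q$ can be computed with $\mathrm{poly}(t,m,p)$ operations.

The condition $\|X\|_\infty\le2\gamma$ has a semidefinite representation by the bounded real lemma. Constraint (a) depends only on the weighted Gram matrix of the length-$(D+1)$ windows of $z$, which can be accumulated online. Thus the search for $R$ and the update of $F$ are semidefinite programs of polynomial size.

The control experiment may run forever, so it needs a feedback law with finite memory. In that case $\|N\|_\infty\le3\eta/4$. Since $N$ has degree at most $2D$, we have $\|N\|\le\frac34e^{1/4}\eta\le\eta$ on $|\zeta|\le1+1/(8D)$. Hence $Q$ is analytic and $O(\gamma)$ there, and $\|Q'\|=O(\gamma D)$ on $|\zeta|\le1+1/(16D)$.

We use Kato's transformation function [Kat66, II.4.2]. For an analytic family of projections on a disc, the solution of
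$$U'=(Q'Q-QQ')U,\qquad U(0)=I$$
is analytic and invertible, and satisfies $Q=UQ(0)U^{-1}$. Grönwall's inequality gives $\|U^{\pm1}\|\le e^{O(\gamma^2D)}$ on $|\zeta|\le1+1/(16D)$.

Write $Q(0)=\binom0IY_0$. Let $Y$ be the truncation of $Y_0U^{-1}$ at a sufficiently large degree $O(\gamma^2D^2)$. Its coefficients are computed recursively from the differential equation. By Cauchy's estimate, $\tilde Q=U\binom0IY$ satisfies $\|\tilde Q-Q\|_\infty\le\frac1{16}$.

In the control experiment, choose $u_t$ so that $(Yz)_t=0$. This law has polynomial memory, and
$$\tilde Qz=0,\qquad \tilde Q(0)=F(0),\qquad \|\tilde Q\|_\infty\le3\gamma,\qquad \|\tilde Q-F\|_\infty\le\tfrac18.$$
The first three properties are all that Lemma 3 needs. The first and last give $\|Fz\|_T\le\frac18\|z\|_T$, which suffices for case (a) of Lemma 5. The gain bound is unchanged. ∎

## Appendix B. Extension to State-Space Misspecification

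Consider the partially observed version of the model in [CGHM22], with $d_x$ states:
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\nu_t,\qquad x_0=0,$$
$$\|(\xi,\nu)\|_t\le h'\|(x,u)\|_t+\varphi\quad\text{for all }t.$$
Call the system *$\beta$-stabilizable and detectable* if there are matrices $K_c,K_o$ such that:

- $B$, $C$, $K_c$ and $K_o$ have norm at most $\beta$;
- the resolvents $R_c=(I-\zeta(A+BK_c))^{-1}$ and $R_o=(I-\zeta(A-K_oC))^{-1}$ are analytic and bounded by $\beta$ on the closed unit disc.

**Corollary 1.** Given only $\beta\geq 1$ and the dimensions, a polynomial-time controller tolerates $h'=1/(\mathrm{poly}(\beta)\sqrt m)$ on all such systems, with
$$\sup_t\|(x,u)\|_t\le\exp\big(\mathrm{poly}(\beta)\,m\min(d_x,m)\log^2(2m)\big)\,\varphi.$$

*Proof.* For either resolvent $R=(I-\zeta A')^{-1}$, we have
$$I-s\zeta A'=\big(I-(s-1)(R(\zeta)-I)\big)(I-\zeta A').$$
So both resolvents are analytic and bounded by $2\beta$ up to radius $1+1/(2\beta+2)$. The observer-based controller has closed-loop matrix
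$$E=\begin{pmatrix}\zeta CR_cB\\ I+\zeta K_cR_cB\end{pmatrix}\begin{pmatrix}-\zeta K_cR_oK_o&\ I-\zeta K_cR_oB\end{pmatrix}.$$
Thus Assumption 1 holds with $d=2d_x$, $\gamma=O(\beta^6)$ and $\tau=O(\beta)$.

Let $\tilde x=\zeta R_c\xi$ and $w=(C\tilde x+\nu,\,K_c\tilde x)$. Then $z-w$ is the ideal trajectory with state $x-\tilde x$. Also, $x=\zeta R_o(Bu+K_oy+\xi-K_o\nu)$. These identities give
$$\|w\|_t\le3\beta^2\|(\xi,\nu)\|_t,\qquad \|(x,u)\|_t\le3\beta^2\big(\|z\|_t+\|(\xi,\nu)\|_t\big).$$
For $h'\le1/(6\beta^2)$, it follows that $\|(\xi,\nu)\|_t\le6\beta^2h'\|z\|_t+2\varphi$. Hence (1.1) holds with $h=18\beta^4h'$ and with $6\beta^2\varphi$ in place of $\varphi$. Theorem 3 bounds $\|z\|_t$, and the last display then bounds $\|(x,u)\|_t$. ∎
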